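\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\lip}{lip}
\newcommand{\T}{\mathcal T}
\newcommand{\U}{\mathcal U}
\newcommand{\Tr}{\Theta_{\mathrm{reg}}}
\newcommand{\TP}{T_{\mathrm P}}
\newcommand{\TF}{T_{\mathrm F}}
\newcommand{\KF}{K_{\mathrm F}}

\title{\LARGE\bf The two-sided gradient turnpike persists in nonsmooth recurrent networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For smooth recurrent models that contract on a convex set, the gradient error of truncated backpropagation is known to decay exponentially away from both ends of the context window. We extend this turnpike property to ReLU networks, where an arbitrarily small state error can change a gradient by an amount of order one. For every bounded data sequence and almost every stable parameter, both boundary terms keep the rate of the smooth case. The constant of the past term now depends on time and on the parameter, and we bound a fractional moment of it independently of the data and their length. The proof needs no noise and no small-gain condition, and it requires stability only along the trajectories that the algorithm computes. This also enlarges the class of smooth models covered. For arbitrary architectures composed of smooth maps and ReLUs, we further show that backpropagating through the burn-in phase has exponentially small bias in mean square over the parameters. Examples show that the turnpike rates are sharp and that a time-independent constant is impossible.
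\end{abstract}

\section{Introduction}

The cost of backpropagation through time \cite{Werbos} grows with the length of the training sequence. Its truncated variant (TBPTT) \cite{Williams} therefore works on short windows. When each window is simulated from a zero state, the resulting gradient ignores both the inputs before the window and the losses after it.

Schiller and M\"uller \cite{SM} recently bounded the two effects jointly. On a window $[r,s]$, the error in the gradient contribution of time $t$ is at most
\begin{equation}\label{eq:SM}
K_{\mathrm P}\rho^{t-r}+\KF\rho^{s-t},
\end{equation}
which they call a two-sided gradient turnpike. They assume that the state-transition Jacobians decay at rate $\rho$ throughout a convex compact set containing all trajectories, and that the derivatives of the model and the loss are Lipschitz. The last condition excludes ReLU units, clipping, and the absolute-value loss. It is essential to their argument: if the true and the restarted trajectory lie on opposite sides of a kink, their Jacobians differ by a fixed amount, however close the states are.

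Other truncation results share this restriction or treat only one boundary. Lipschitz derivatives are assumed for contractive recurrent models in \cite{Miller} and for two-sided buffering of latent-variable models in \cite{AicherSSM}. The bounds in \cite{Aicher} concern the backward pass along exact states, and those in \cite{Burn} concern losses rather than gradients. For nonsmooth contractions \emph{without} time-varying inputs, the derivatives of the iterates converge linearly for almost every parameter \cite{Bolte,Grazzi}. The constant in \cite{Grazzi} involves the reciprocal distance from the fixed point to a kink. A driven model meets the kinks anew at every step, so this distance has to be controlled uniformly over time and data. Estimates for random feedforward networks \cite{Hanin} assume untied weights. In a recurrent network the same bias acts at every step, and its delayed effects can cancel its direct effect. We know of no earlier horizon-independent control of this distance for general contractive ReLU networks and arbitrary data.

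A related question arises for piecewise contractions, where one counts itineraries and excludes a small set of parameters for each of them \cite{GN,GP}. We borrow this strategy. Those results concern autonomous maps, however, and we have no useful bound on the total number of itineraries. We count only those in which few units are at an intermediate distance from their kink, and then combine several scales in the manner of Widman's hole-filling technique \cite{Widman}.

Our main result, Theorem~\ref{thm:main}, establishes \eqref{eq:SM} with $K_{\mathrm P}$ replaced by a function of time and parameter that has a uniformly bounded fractional moment. It applies to ReLU networks of any depth, with any rate $\rho<1$ and any bounded data. For smooth models it gives \eqref{eq:SM} itself under strictly weaker stability assumptions than \cite{SM}. We derive bounds on the bias of the parameter update, and Theorem~\ref{thm:burn} shows that, when gradients are also propagated through the burn-in phase, an exponential bias bound holds with no structural condition on the kinks. Three examples delimit these results.

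\section{Problem setting}

We follow the setup of \cite{SM}, but allow kinks in the model and the loss.

\subsubsection*{Notation}
Time intervals consist of integers. Norms are Euclidean or induced by the Euclidean norm, $\vol$ is Lebesgue measure, and $\mathcal B(\theta,R)$ is a closed ball. The local Lipschitz modulus of a map $\phi$ is
\[
\lip\phi(x):=\limsup_{x',x''\to x}\frac{\|\phi(x')-\phi(x'')\|}{\|x'-x''\|}.
\]
It equals $\|D\phi(x)\|$ if $\phi$ is $C^1$ near $x$.

\subsection{Full-context learning problem}

Let $\T=[0,T-1]$. The data $d_t=(u_t,y^{\mathrm d}_t)$, $t\in\T$, are arbitrary elements of a compact set $\mathcal D$. Given a state $x\in\mathbb R^n$ and a parameter $\theta\in\mathbb R^o$, the \emph{cell} first evaluates $q\ge0$ switches,
\begin{equation}\label{eq:switch}
z_i=\zeta_i(x,w_1,\dots,w_{i-1},d;\theta),\quad w_i=\max\{z_i,0\},
\end{equation}
and then the successor state and the loss,
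\begin{equation}\label{eq:cell}
\begin{aligned}
f(x,d;\theta)&=F(x,w,d;\theta),\\
l(x,d;\theta)&=H(x,w,d;\theta).
\end{aligned}
\end{equation}
The maps $\zeta_i,F,H$ are defined everywhere and have locally Lipschitz derivatives. This is a version of the abs-normal form \cite{Griewank}. Smooth models correspond to $q=0$.

For a \emph{pattern} $\omega\in\{0,1\}^q$, replacing the maximum in \eqref{eq:switch} by $w_i=\omega_iz_i$ defines the \emph{branch} $z^\omega,f^\omega,l^\omega$. The \emph{active} pattern has $\omega_i=1$ exactly if $z_i>0$. As in backpropagation, derivatives of $f$ and $l$ mean those of the active branch.

Let $\phi_{t,k}$ be the flow of $x^+=f(x,d_t;\theta)$ from time $k$ to time $t$. We write $x_t^r:=\phi_{t,r}(0)$ and $x_t:=x_t^0$, and denote the switch values along $x_t$ by $z_t=(z_{t,i})_i$. The training loss is
\[
L(\theta):=\frac1T\sum_{t\in\T}l(x_t,d_t;\theta).
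\]
Let $A_t,B_t,\ell^x_t,\ell^\theta_t$ denote $D_xf,D_\theta f,\nabla_xl,\nabla_\theta l$ at $(x_t,d_t;\theta)$. With $p_T=0$, the adjoints and gradient contributions are
\begin{equation}\label{eq:full}
p_t=\ell^x_t+A_t^\top p_{t+1},\qquad g_t=\ell^\theta_t+B_t^\top p_{t+1}.
\end{equation}
We call $\theta$ \emph{regular} if no switch value is zero along any of the trajectories $x^r$, $r\in\T$. In that case $\nabla L=T^{-1}\sum_tg_t$.

\subsection{Truncating the context}

Consider an update interval $\U=[a,b]$ inside a context $\mathcal C=[r,s]\subseteq\T$, with extensions $\TP=a-r$ and $\TF=s-b$. Hats denote quantities evaluated along $\hat x_t:=x_t^r$. With $\hat p_{s+1}=0$, TBPTT computes
\begin{equation}\label{eq:trunc}
\hat p_t=\hat\ell^x_t+\hat A_t^\top\hat p_{t+1},\qquad
\hat g_t=\hat\ell^\theta_t+\hat B_t^\top\hat p_{t+1}.
\end{equation}
The averages of $g_t$ and $\hat g_t$ over $\U$ are the update gradients $G_\U$ and $\widehat G_\U$.

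\section{Theoretical analysis}

We fix the data and a bounded Borel set $\Theta\subset\mathbb R^o$, whose regular elements form $\Tr$. The letter $c$ denotes positive constants that may change between occurrences. All constants depend only on the cell, on $\mathcal D$, on a bound for $\Theta$, and on the constants in the assumptions. In particular, they do not depend on $T$, the data, or any time index.

\subsection{Preliminary definitions and main assumptions}

Let $C\ge1$ and $\rho\in(0,1)$ be given.

\begin{ass}[Forgetting]\label{as:1}
For all $\theta\in\Theta$ and all $r\le t$ in $\T$, we have $\|x_t^r-x_t\|\le C\rho^{t-r}$.
\end{ass}

\begin{ass}[Decay along computed trajectories]\label{as:2}
For all $\theta\in\Theta$ and all $r\le k\le t$ in $\T$, we have $\lip\phi_{t,k}(x_k^r)\le C\rho^{t-k}$.
\end{ass}

Taking $r=t$ in Assumption~\ref{as:1} gives $\|x_t\|\le C$, and hence $\|x_t^r\|\le2C$. We fix an integer $m$ with $C\rho^m\le1/4$.

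\begin{rem}\label{rem:weaker}
In \cite{SM}, the bound of Assumption~\ref{as:2} is imposed at every point of a convex compact set $\mathcal X$ containing all $x_k^r$. Integrating it along the segment from $0$ to $x_r$ gives Assumption~\ref{as:1}, with a larger $C$. Our two assumptions involve only finitely many states for each $\theta$, and they are strictly weaker (Section~\ref{ex:smooth}).
\end{rem}

For $\theta_0\in\Tr$, let $(\omega_t)$ be the active patterns along $x_t(\theta_0)$. The system \emph{frozen at} $\theta_0$ keeps these patterns for all $\theta$:
\[
X_0=0,\ \ X_{t+1}=f^{\omega_t}(X_t,d_t;\theta),\ \ Z_t=z^{\omega_t}(X_t,d_t;\theta).
\]
It has no kinks. The last assumption concerns only such systems.

\begin{ass}[No flat branches]\label{as:3}
There are $R,M,\alpha>0$ such that the system frozen at any $\theta_0\in\Tr$ satisfies
\[
\vol\{\theta\in\mathcal B(\theta_0,R):|Z_{t,i}(\theta)|\le\epsilon\}\le M\epsilon^\alpha
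\]
for all $t\in\T$, $i\in[1,q]$, and $\epsilon>0$.
\end{ass}

Assumption~\ref{as:3} is empty for smooth models. Proposition~\ref{prop:relu} below shows that it is automatic for ReLU networks.

We call a pattern $\omega$ \emph{$\epsilon$-compatible} with an evaluation of \eqref{eq:switch} if $|w_i-\omega_iz_i|\le\epsilon$ for all $i$. Two elementary facts are used throughout. First, up to $m$ consecutive evaluations of the cell or its branches, started in a bounded set, are bounded and $c$-Lipschitz in $(x,\theta)$. For branches, the same holds for the derivatives. Second, if the patterns are $\epsilon$-compatible with such a run of the cell, then this run is a run of the branches with errors of size at most $\epsilon$ added to the $w_i$. Its results therefore differ from those of the branches by at most $c\epsilon$.

\begin{lem}\label{lem:frozen}
Under Assumptions~\ref{as:1} and~\ref{as:2}, there are $\varsigma\in(0,1)$ and $R_0>0$ with the following properties.
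\begin{enumerate}
\item[(a)] $\|z_t(\theta)-z_t(\theta')\|\le c\|\theta-\theta'\|^\varsigma$ for $\theta,\theta'\in\Theta$ and $t\in\T$.
\item[(b)] Let $\theta_0\in\Tr$ and $\theta\in\mathcal B(\theta_0,R_0)$. The flow $\psi_k$ of the system frozen at $\theta_0$, from time $k$ to time $k+m\in\T$, satisfies $\|D_x\psi_k(x_k(\theta_0);\theta)\|\le1/2$.
\item[(c)] Suppose in addition that $\theta\in\Theta$ and that, for an integer $\nu\ge1$, the frozen patterns are $2^{-\nu}$-compatible with the trajectory of $\theta$ on $(t-m\nu,t]\cap\T$. Then $\|Z_t(\theta)-z_t(\theta)\|\le c2^{-\nu}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $\delta=\|\theta-\theta'\|$. By boundedness we may assume $0<\delta\le1$. Let $L_f\ge2$ be a Lipschitz constant of $f$ on the relevant bounded set. Comparing both trajectories with their restarts at time $\max\{t-N,0\}$ gives
\[
\|x_t(\theta)-x_t(\theta')\|\le2C\rho^N+2L_f^N\delta
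\]
for every integer $N\ge0$. Choose $N$ with $(\rho/L_f)^{N+1}<\delta\le(\rho/L_f)^N$. The right-hand side is then at most $c\delta^\varsigma$, where $\varsigma=\log\rho/\log(\rho/L_f)$. The bound for $z_t$ follows.

(b) Since $\theta_0$ is regular, $\psi_k(\cdot;\theta_0)$ equals the true flow near $x_k(\theta_0)$. Its Jacobian at that point thus has norm at most $1/4$. Hence there is a constant $R_1>0$ such that $\|D_x\psi_k\|\le1/2$ on $\mathcal B(x_k(\theta_0),R_1)\times\mathcal B(\theta_0,R_1)$. We take $R_0\le R_1$.

(c) Let $k$ run through the multiples of $m$. As long as $X_k(\theta)\in\mathcal B(x_k(\theta_0),R_1)$,
\[
\|X_{k+m}(\theta)-x_{k+m}(\theta_0)\|\le R_1/2+cR_0.
\]
For small $R_0$, induction shows that $X_k(\theta)$ always lies in this ball. By the proof of (a), so does $x_k(\theta)$. Thus $e_k:=\|X_k(\theta)-x_k(\theta)\|\le2R_1$, and $e_{k+m}\le e_k/2+c2^{-\nu}$ whenever $k$ and $k+m$ lie in the given window. The window contains either time $0$, where $e_0=0$, or $\nu$ multiples of $m$. In both cases $e_k\le c2^{-\nu}$ at the last multiple $k\le t$. At most $m$ further evaluations lead to $Z_t$ and $z_t$.
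\end{proof}

We call the cell a \emph{ReLU network} if $\theta=(W,\beta,\vartheta)$, where $W$ ranges over a nontrivial linear space of matrices, and all branches have the form
\begin{equation}\label{eq:relu}
f^\omega=PWx+\Gamma\beta+v,\quad z^\omega=P'Wx+\Gamma'\beta+v'.
\end{equation}
Here the coefficients are continuous functions of $(\omega,d,\vartheta)$, and each switch $i$ has a bias, that is, an index $j(i)$ with $|\Gamma'_{i,j(i)}|\equiv1$. No condition is placed on $H$. The basic example is
\begin{equation}\label{eq:elman}
x^+=\max\{Wx+Bu+\beta,0\}
\end{equation}
with a trainable affine readout and squared or absolute error. Stacked layers and deep transitions with ReLU, leaky ReLU, or hard-tanh units also qualify: $W$ collects the weights that read the previous state, $\beta$ the biases, and $\vartheta$ all other weights.

\begin{prop}[ReLU networks]\label{prop:relu}
For a ReLU network, almost every parameter is regular, and Assumptions~\ref{as:1} and~\ref{as:2} imply Assumption~\ref{as:3}.
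\end{prop}

\begin{proof}
Run any fixed pattern sequence from state $0$ at time $r$. By \eqref{eq:relu}, switch $i$ at time $t$ is affine in $\beta_{j(i)}$, with slope
\[
\chi(W,\vartheta)=\pm1+\sum_{k=r}^{t-1}
\bigl[P'_tW\,\Pi_{t,k}\,\Gamma_k\bigr]_{i,j(i)},
\]
where $\Pi_{t,k}=(P_{t-1}W)\cdots(P_{k+1}W)$. The term with index $k$ is homogeneous of degree $t-k\ge1$ in $W$. For each $\vartheta$, the slope is therefore a nonzero polynomial in $W$, and by Fubini's theorem the switch vanishes only on a null set. A finite union over patterns and indices proves the first claim.

Now take $r=0$ and the patterns frozen at $\theta_0\in\Tr$. Let $\mathcal P$ be the projection of $\mathcal B(\theta_0,R_0)$ onto the variables $(W,\vartheta)$. On $\mathcal P$, Lemma~\ref{lem:frozen}(b) gives $\|\Pi_{t,k}\|\le c2^{-(t-k)/m}$. Put $\Lambda=2^{1/(4m)}$. For $(W,\vartheta)\in\mathcal P$, the polynomial $h(\lambda):=\chi(\lambda W,\vartheta)$ then satisfies $|h(0)|=1$, and $|h|\le c$ on the complex disc $|\lambda|\le\Lambda^2$.

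We apply a standard estimate of Cartan type. By Jensen's formula, $h$ has at most $n_0$ zeros $\lambda_k$ in $|\lambda|\le\Lambda$, for a constant $n_0\ge1$. Write $h=\tilde h\prod_k(\lambda-\lambda_k)$. Then $|\tilde h(0)|\ge\Lambda^{-n_0}$, and the maximum principle bounds $|\tilde h|$ by a constant $c_1$ on $|\lambda|\le\Lambda^2$. Harnack's inequality for $\log(c_1/|\tilde h|)$ on $|\lambda|<\Lambda$ yields $|\tilde h|\ge1/c$ on $[0,1]$. Hence $|h(\lambda)|\le\tau$ forces $\prod_k|\lambda-\lambda_k|\le c\tau$ there, and
\[
\vol\{\lambda\in[0,1]:|h(\lambda)|\le\tau\}\le c\tau^{1/n_0}.
\]
For each $\vartheta$ and each ray from the origin in $W$-space that meets $\mathcal P$, apply this to the outermost point of the intersection. Polar coordinates give $\vol(\mathcal P\cap\{|\chi|\le\tau\})\le c\tau^{1/n_0}$. Where $|\chi|>\tau$, the condition $|Z_{t,i}|\le\epsilon$ confines $\beta_{j(i)}$ to an interval of length at most $2\epsilon/\tau$. The choice $\tau=\sqrt\epsilon$ gives Assumption~\ref{as:3} with $R=R_0$ and $\alpha=1/(2n_0)$.
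\end{proof}

In particular, all three assumptions hold for \eqref{eq:elman} on any bounded parameter set with $\|W\|\le\rho$, whatever the data.

\subsection{Gradient turnpike}

The central quantity is the \emph{margin}
\[
\mu_t(\theta):=\min\{1,|z_{t,1}(\theta)|,\dots,|z_{t,q}(\theta)|\}.
\]
We first show that, for most parameters, a very small margin must be preceded by many moderately small switch values.

\begin{lem}\label{lem:count}
Let $q\ge1$ and let Assumptions~\ref{as:1}--\ref{as:3} hold. There is a constant $\eta\in(0,1)$ with the following property. For integers $\nu>\nu'\ge1$, put $\epsilon=2^{-\nu}$, $\delta=2^{-\nu'}$, and $N=m\nu$. Let $\mathcal E_t(\nu,\nu')$ be the set of $\theta\in\Tr$ for which $\mu_t\le\epsilon$ and at most $\eta N$ pairs $(k,i)$ satisfy
\begin{equation}\label{eq:inter}
k\in(t-N,t]\cap\T,\qquad\epsilon<|z_{k,i}|\le\delta.
\end{equation}
Then $\vol\mathcal E_t(\nu,\nu')\le c\,\delta^{-o/\varsigma}\epsilon^{\alpha/2}$.
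\end{lem}

\begin{proof}
Choose $\eta$ so small that $(\mathrm eq/\eta)^{2\eta m}\le2^{\alpha/2}$. By Lemma~\ref{lem:frozen}(a), we can split $\mathcal E_t(\nu,\nu')$ into at most $c\delta^{-o/\varsigma}$ pieces of diameter at most $\min\{R,R_0\}$, on each of which every $z_{k,i}$ varies by at most $\delta/2$. Fix one piece.

Assign to each $\theta$ a word indexed by the pairs $(k,i)$ with $k\in(t-N,t]\cap\T$. Its letter is $0$ if $|z_{k,i}|\le\epsilon$, and the sign of $z_{k,i}$ otherwise. Take two parameters in the piece and a pair that satisfies \eqref{eq:inter} for neither of them. Since $\epsilon\le\delta/2$, the two switch values are either both at most $\epsilon$ in modulus, or both larger than $\delta$ in modulus and of equal sign. The two words thus differ in at most $2\eta N$ letters. Consequently, the number of words occurring in the piece is at most
\begin{align*}
\sum_{j\le2\eta N}\binom{qN}{j}2^j
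&\le(q/\eta)^{2\eta N}(1+2\eta/q)^{qN}\\
&\le(\mathrm eq/\eta)^{2\eta N}\le\epsilon^{-\alpha/2}.
\end{align*}

For each such word, select one parameter $\theta_0$ in the piece that produces it, and freeze the system at $\theta_0$. Let $\theta$ be any parameter in the piece with the same word. The frozen patterns are $\epsilon$-compatible with the trajectory of $\theta$ on the window: at nonzero letters the signs agree, and at zero letters both values of $\omega_i$ are $\epsilon$-compatible. By Lemma~\ref{lem:frozen}(c) and $\mu_t(\theta)\le\epsilon$, we have $|Z_{t,i}(\theta)|\le c\epsilon$ for some $i$. By Assumption~\ref{as:3}, these $\theta$ occupy volume at most $c\epsilon^\alpha$. Summing over words and pieces proves the claim.
\end{proof}

Lemma~\ref{lem:count} alone does not bound the margin, since \eqref{eq:inter} may hold for many pairs. However, it applies again to each of these pairs at a coarser scale, and this cannot continue for long.

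\begin{lem}[Uniform margin estimate]\label{lem:margin}
Under Assumptions~\ref{as:1}--\ref{as:3}, there is a constant $\gamma\in(0,1)$ such that
\begin{equation}\label{eq:margin}
\vol\{\theta\in\Tr:\mu_t(\theta)\le\epsilon\}\le c\epsilon^{2\gamma}
\end{equation}
for all $t\in\T$ and $\epsilon\in(0,1]$. Hence $\int_{\Tr}\mu_t^{-\gamma}\,d\theta\le c$.
\end{lem}

\begin{proof}
The case $q=0$ is trivial. Otherwise, fix integers $Q,J\ge2$ with
\[
Q\alpha/2\ge1+o/\varsigma,\qquad\eta(1+\eta/q)^{J-1}>2q.
\]
For an integer $\nu_0\ge1$, put $\nu_j=Q^j\nu_0$, $\epsilon_j=2^{-\nu_j}$, and $N_j=m\nu_j$. Define the nested windows
\[
I_j:=(t-N_{j+1}-\dots-N_J,\,t]\cap\T,\quad j\in[0,J-1].
\]
The largest one satisfies $|I_0|\le2N_J$. Let $\mathcal E$ be the union of the sets $\mathcal E_k(\nu_j,\nu_{j-1})$ over $k\in I_0$ and $j\in[1,J]$. By Lemma~\ref{lem:count} and the choice of $Q$, each of them has volume at most $c\epsilon_{j-1}\le c\epsilon_0$. Therefore
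\[
\vol\mathcal E\le c\nu_02^{-\nu_0}\le c2^{-\nu_0/2}.
\]

Suppose that some $\theta\in\Tr\setminus\mathcal E$ has $\mu_t\le\epsilon_J$. Let $S_j$ be the number of pairs $(k,i)$ with $k\in I_j$ and $|z_{k,i}|\le\epsilon_j$. Since $\theta\notin\mathcal E_t(\nu_J,\nu_{J-1})$, we have $S_{J-1}>\eta N_J$. We claim that
\begin{equation}\label{eq:growth}
S_{j-1}\ge(1+\eta/q)S_j,\quad j\in[1,J-1].
\end{equation}
The set $\mathcal K=\{k\in I_j:\mu_k\le\epsilon_j\}$ has at least $S_j/q$ elements. Repeatedly select its largest element $k$ not yet covered, and cover $(k-N_j,k]\cap\T$. This produces at least $|\mathcal K|/N_j$ disjoint subintervals of $I_{j-1}$. Because $\theta\notin\mathcal E_k(\nu_j,\nu_{j-1})$, each contains more than $\eta N_j$ pairs whose switch value has modulus in $(\epsilon_j,\epsilon_{j-1}]$. These pairs count toward $S_{j-1}$ but not toward $S_j$, which proves \eqref{eq:growth}.

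Iterating \eqref{eq:growth} gives $S_0>2qN_J\ge q|I_0|$, which is impossible. Thus every $\theta\in\Tr$ with $\mu_t\le\epsilon_J$ lies in $\mathcal E$. This is \eqref{eq:margin} with $\gamma=Q^{-J}/4$ for the geometric sequence $\epsilon=2^{-Q^J\nu_0}$, and monotonicity extends it to all $\epsilon$. Integrating the tail bound $\vol\{\mu_t^{-\gamma}\ge\lambda\}\le c\lambda^{-2}$, $\lambda\ge1$, gives the last claim.
\end{proof}

We can now state the main result.

\begin{thm}[Nonsmooth gradient turnpike]\label{thm:main}
Let Assumptions~\ref{as:1}--\ref{as:3} hold. There are constants $K,\KF>0$, $\gamma\in(0,1)$ and functions $K_t:\Tr\to(0,\infty)$ such that
\begin{equation}\label{eq:main}
\|\hat g_t(\theta)-g_t(\theta)\|\le K_t(\theta)\rho^{t-r}+\KF\rho^{s-t}
\end{equation}
for all $\theta\in\Tr$ and all $r\le t\le s$ in $\T$, and
\begin{equation}\label{eq:moment}
\max_{t\in\T}\int_{\Tr}K_t(\theta)^\gamma\,d\theta\le K.
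\end{equation}
The first term in \eqref{eq:main} can be omitted if $r=0$, and the second if $s=T-1$. In two cases, Assumptions~\ref{as:1} and~\ref{as:2} suffice:
\begin{enumerate}
\item[(a)] for ReLU networks, where $\Theta\setminus\Tr$ is a null set;
\item[(b)] for smooth models, where $\Tr=\Theta$ and $K_t\le K$.
\end{enumerate}
\end{thm}

\begin{proof}
We combine the adjoint decomposition of \cite{SM} with a margin-dependent Lipschitz bound as in \cite{Grazzi}. Let $\Phi(k,t)=A_{k-1}\cdots A_t$, with $\Phi(t,t)=I$, and define $\hat\Phi$ likewise. For regular $\theta$, these are Jacobians of flows that are $C^1$ near the respective states. Assumption~\ref{as:2} thus bounds both by $C\rho^{k-t}$ for $k\in\T$. Unrolling \eqref{eq:full} and \eqref{eq:trunc} shows that
\begin{equation}\label{eq:bounded}
\|p_t\|,\ \|\hat p_t\|,\ \|g_t\|,\ \|\hat g_t\|\le c.
\end{equation}

For $k\in\mathcal C$, let $D_k$ be the sum of the norms of $\hat A_k-A_k$, $\hat B_k-B_k$, $\hat\ell^x_k-\ell^x_k$, and $\hat\ell^\theta_k-\ell^\theta_k$. By Assumption~\ref{as:1}, $\|\hat z_k-z_k\|\le c_2\rho^{k-r}$ for a constant $c_2$. If the two active patterns at time $k$ agree, then $D_k\le c\rho^{k-r}$. If they differ, then $\mu_k\le c_2\rho^{k-r}$ and $D_k\le c$. In both cases,
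\begin{equation}\label{eq:Dk}
D_k\le c\rho^{k-r}/\mu_k.
\end{equation}
Subtracting the adjoint recursions gives
\[
\hat p_k-p_k=A_k^\top(\hat p_{k+1}-p_{k+1})+\xi_k,
\]
where $\xi_k=\hat\ell^x_k-\ell^x_k+(\hat A_k-A_k)^\top\hat p_{k+1}$ has norm at most $cD_k$. Hence
\begin{align*}
\hat p_{t+1}-p_{t+1}={}&\sum_{k=t+1}^s\Phi(k,t+1)^\top\xi_k\\
&-\Phi(s+1,t+1)^\top p_{s+1}.
\end{align*}
Moreover, $\|\hat g_t-g_t\|\le cD_t+\|B_t\|\|\hat p_{t+1}-p_{t+1}\|$, so that
\[
\|\hat g_t-g_t\|\le c\sum_{k=t}^s\rho^{k-t}D_k+c\|p_{s+1}\|\rho^{s-t}.
\]
The sum vanishes if $r=0$, and $p_{s+1}=0$ if $s=T-1$. By \eqref{eq:bounded} and \eqref{eq:Dk}, we obtain \eqref{eq:main} with
\[
K_t(\theta):=c\sum_{k=t}^{T-1}\frac{\rho^{2(k-t)}}{\mu_k(\theta)}.
\]
Since $\gamma<1$, we have $K_t^\gamma\le c\sum_{k\ge t}\rho^{2\gamma(k-t)}\mu_k^{-\gamma}$, and Lemma~\ref{lem:margin} yields \eqref{eq:moment}. Case (a) follows from Proposition~\ref{prop:relu}. In case (b), $\mu_k\equiv1$.
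\end{proof}

For $q=0$, the proof uses only the derivative bounds assumed in \cite{SM}. By Remark~\ref{rem:weaker}, it therefore recovers \cite[Thm.~1]{SM}. Kinks change neither of the two rates. They only delay the onset of the past-side decay, by $\log^+K_t/\log(1/\rho)$ steps. By \eqref{eq:moment}, this delay has an exponential tail over the parameters, uniformly in $t$, $T$, and the data.

\begin{cor}[All windows at once]\label{cor:all}
Under Assumptions~\ref{as:1}--\ref{as:3}, let $\delta>0$ and $K_{\mathrm P}:=(KT/\delta)^{1/\gamma}$. For all $\theta\in\Tr$ outside a set of volume at most $\delta$, the bound \eqref{eq:SM} holds for every window, and
\[
\|\widehat G_\U-G_\U\|\le\frac{K_{\mathrm P}\rho^{\TP}+\KF\rho^{\TF}}{(1-\rho)|\U|}
\]
for all $\U\subseteq\mathcal C\subseteq\T$.
\end{cor}

\begin{proof}
By \eqref{eq:moment} and Markov's inequality, $\vol\{K_t>K_{\mathrm P}\}\le\delta/T$ for each $t$. Remove these $T$ sets and sum \eqref{eq:main} over $\U$.
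\end{proof}

A past context longer by $\mathcal O(\log(T/\delta))$ steps thus restores the smooth estimates on all windows simultaneously.

\subsection{Implications for learning}

Let $\U$ be sampled so that $\mathbb E[\mathbf 1_{\{t\in\U\}}/|\U|]=1/T$ for every $t$, for instance uniformly from a partition of $\T$ into equal blocks. From now on, $\TP$ and $\TF$ are prescribed and the context is $[a-\TP,b+\TF]\cap\T$. Averaging over time then removes the dependence on $T$.

\begin{cor}[Expected update]\label{cor:bias}
Under Assumptions~\ref{as:1}--\ref{as:3}, there is a function $\bar K\ge0$ with $\int_{\Tr}\bar K\,d\theta\le c$ such that, for all $\theta\in\Tr$ and all $\TP,\TF$,
\[
\|\mathbb E\widehat G_\U-\nabla L\|\le\epsilon_G:=\bar K(\theta)\rho^{\gamma\TP}+\KF\rho^{\TF}.
\]
\end{cor}

\begin{proof}
Combine \eqref{eq:main} and \eqref{eq:bounded} with $\min\{c,y\}\le c^{1-\gamma}y^\gamma$. This gives $\|\hat g_t-g_t\|\le cK_t^\gamma\rho^{\gamma\TP}+\KF\rho^{\TF}$ for $t\in\U$, also when the context reaches an end of $\T$. Take expectations and set $\bar K=cT^{-1}\sum_tK_t^\gamma$.
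\end{proof}

The consequences drawn from such a bound in \cite{SM} now extend to ReLU networks. If $\|\mathbb E\widehat G_\U\|>\epsilon_G$, then $-\mathbb E\widehat G_\U$ is a descent direction for $L$. Otherwise, $\|\nabla L\|\le2\epsilon_G$.

For cells with both kinks and smooth nonlinearities in the feedback loop, such as gated ReLU units, we have not verified Assumption~\ref{as:3}. Without it, \eqref{eq:main}--\eqref{eq:moment} can fail (Section~\ref{ex:flat}). The assumption becomes unnecessary if one differentiates the losses on $\U$ through the whole past context, as in \cite{Burn}:
\[
\widetilde G_\U(\theta):=\frac{d}{d\theta}\,\frac1{|\U|}\sum_{t\in\U}l(x_t^r(\theta),d_t;\theta).
\]
Backpropagation returns this derivative for almost every $\theta$. Indeed, there are finitely many pattern sequences, and two locally Lipschitz maps have equal derivatives almost everywhere on the set where they coincide.

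\begin{thm}[Arbitrary cells]\label{thm:burn}
Consider any cell \eqref{eq:switch}--\eqref{eq:cell}. Let Assumptions~\ref{as:1} and~\ref{as:2} hold on $\Theta=\theta^*+[-2R,2R]^o$, and put $\Theta'=\theta^*+[-R,R]^o$. There are constants $K',\kappa>0$, which may also depend on $R$, such that $D:=l(x_t^r,d_t;\theta)-l(x_t,d_t;\theta)$ satisfies
\begin{equation}\label{eq:burn}
\int_{\Theta'}\|dD/d\theta\|^2\,d\theta\le K'\rho^{\kappa(t-r)}
\end{equation}
for all $r\le t$ in $\T$. Consequently,
\[
\int_{\Theta'}\|\mathbb E\widetilde G_\U-\nabla L\|^2\,d\theta\le K'\rho^{\kappa\TP}.
\]
\end{thm}

\begin{proof}
The second claim follows from \eqref{eq:burn} by Jensen's inequality, noting that $D=0$ if $r=0$. For \eqref{eq:burn}, we show that the losses have slightly more than one derivative in $L^2$, uniformly in time, and then interpolate.

Fix all coordinates of $\theta$ but one, and substitute $\theta_j=\theta_j^*+2R\sin\tau$. All quantities become Lipschitz, $2\pi$-periodic functions of $\tau$. The cube $\Theta'$ corresponds to $|\tau|\le\pi/6$, where $\cos\tau\ge1/2$. It therefore suffices to show $\|D'\|_{L^2}^2\le c\rho^{\kappa(t-r)}$. For $h\in(0,1]$, write
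\begin{align*}
\Delta v&:=v(\tau+h)-2v(\tau)+v(\tau-h),\\
\mathcal Rv&:=v(\tau+h)-v(\tau)-hv'(\tau).
\end{align*}
Split $[r,t]$ into consecutive blocks $0,\dots,N$ of length $m$, the last possibly shorter. Along $x^r$, let $y_k$ be the initial state of block $k$, and let $v_k$ collect all values $z_i$, $w_i$, and $l$ in that block. Fix a point $\tau$ at which all these functions are differentiable.

\emph{Step 1: Choice of branches.} For $k<N$, some pattern sequence is active on block $k$ for a set of initial states that meets every neighborhood of $y_k(\tau)$ in positive measure. Its $m$-step branch $\psi$ has the same Jacobian as the true flow almost everywhere on this set. By continuity and Assumption~\ref{as:2}, the sequence is $0$-compatible at $\tau$, and $\|D_x\psi\|\le1/4$ at $y_k(\tau)$. On block $N$ we take the active patterns.

For each switch, the function $e=w_i-\omega_iz_i$ is nonnegative and vanishes at $\tau$. Therefore
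\[
0\le e(\tau+h)\le\Delta e\le2\|\Delta v_k\|.
\]
The chosen patterns are thus $2\|\Delta v_k\|$-compatible at $\tau+h$. There, $y_{k+1}$ and $v_k$ differ by at most $c\|\Delta v_k\|$ from the values of the branch started at $y_k(\tau+h)$.

\emph{Step 2: Remainders.} Since $\Delta v_k/h\to0$ as $h\to0$, the derivatives at $\tau$ obey the chain rule of the chosen branches. In particular, $\|y_{k+1}'\|\le\|y_k'\|/4+c$ for almost every $\tau$. As $y_0=0$, all $y_k$ and $v_k$ are $c$-Lipschitz. Taylor expansion of the branches now gives
\begin{align*}
\|\mathcal Ry_{k+1}\|&\le\tfrac14\|\mathcal Ry_k\|+c(\|\Delta v_k\|+h^2),\\
\|\mathcal Rv_k\|&\le c(\|\mathcal Ry_k\|+\|\Delta v_k\|+h^2).
\end{align*}
Square the first inequality, so that $\|\mathcal Ry_k\|^2$ has coefficient $1/8$. Multiply by $2^{k+1-N}$, sum over $k<N$, and absorb these terms on the left. Inserting the result into the second inequality, we find that $V:=(2^{(k-N)/2}v_k)_{k=0}^N$ satisfies
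\begin{equation}\label{eq:reverse}
\|\mathcal RV\|_{L^2}^2\le c(\|\Delta V\|_{L^2}^2+h^4),\quad\|V'\|_{L^2}\le c.
\end{equation}

\emph{Step 3: Gain of regularity.} Let $V_\xi$, $\xi\in\mathbb Z$, be the Fourier coefficients of $V$, and set
\[
E(h):=\sum_\xi\frac{\xi^4h^2}{1+\xi^2h^2}\|V_\xi\|^2.
\]
For real $u$, we have $u^4/(1+u^2)\le c|\mathrm e^{\mathrm iu}-1-\mathrm iu|^2$ and $(2-2\cos u)^2\le cu^4/(1+u^2)^2$. Parseval's identity gives
\[
h^2E(h)\le c\|\mathcal RV\|_{L^2}^2,\qquad\|\Delta V\|_{L^2}^2\le ch^3E'(h).
\]
By \eqref{eq:reverse}, there is a constant $\sigma\in(0,1]$ with $\sigma E\le hE'+h^2$. Hence $(h^{-\sigma}E)'\ge-1$ on $(0,1]$, and
\[
E(h)\le(E(1)+1)h^\sigma\le ch^\sigma.
\]

\emph{Step 4: Interpolation.} The loss at time $t$ is a component of $V$, and Steps 1--3 apply equally with $r=0$. Since $\xi^2\le h^{-2}+\xi^4h^2/(1+\xi^2h^2)$, we obtain
\[
\|D'\|_{L^2}^2\le h^{-2}\|D\|_{L^2}^2+ch^\sigma.
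\]
Assumption~\ref{as:1} gives $|D|\le c\rho^{t-r}$. The choice $h=\rho^{(t-r)/2}$ proves the claim with $\kappa=\sigma/2$.
\end{proof}

\section{Examples}

\subsection{A smooth model outside the earlier theory}\label{ex:smooth}

Consider $x^+=\tanh(2x+u)$. Let $u_t=0.1$ on the first half of $\T$, followed by one input $-5$ and then by $u_t=-0.1$. In the first phase, the map sends $[0,1]$ into itself and attracts it to one exponentially stable fixed point. The input $-5$ sends $[0,1]$ into $[-1,-0.99]$, and the last phase mirrors the first on $[-1,0]$. Hence Assumptions~\ref{as:1} and~\ref{as:2} hold uniformly in $T$, and Theorem~\ref{thm:main}(b) applies. However, any convex set containing the trajectories also contains the repelling fixed point of the first phase, which lies in $(-0.2,0)$. The decay assumption of \cite{SM} therefore cannot hold uniformly in $T$.

\subsection{Sharpness for a single ReLU unit}

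Let $x^+=\max\{\lambda x+u+\beta,0\}$ and $l=x$, with $(\lambda,\beta)\in\Theta=[1/4,1/2]\times[1,2]$ and $u\in[-5,0]$. The states stay in $[0,4]$, and all assumptions hold with $\rho=1/2$. For $u\equiv0$ and $1\le r\le t\le s\le T-2$, the two components of $g_t-\hat g_t$ satisfy
\[
x_tp_{t+1}-\hat x_t\hat p_{t+1}\ge\lambda^{t-r},\qquad p_{t+1}-\hat p_{t+1}\ge\lambda^{s-t}.
\]
So neither rate in \eqref{eq:main} can be improved.

Next, fix $N\ge1$. For each multiple $v$ of $4^{-N-2}$ in $[0,4]$, form the input block $(-5,0,\dots,0,-v)$ with $N+1$ zeros. Concatenate these blocks and append $N$ zeros, so that $\log T=\mathcal O(N)$. The input $-5$ resets the state. If $t$ is the last time of a block and $r=t-N$, then
\[
\hat z_t=\beta\sum_{k=0}^N\lambda^k-v,\qquad z_t=\hat z_t+\beta\lambda^{N+1}.
\]
Since $\beta\lambda^{N+1}\ge4^{-N-1}$, \emph{every} parameter in $\Theta$ has a block with $\hat z_t<0<z_t$. There, $\hat g_t=0$, while the $\beta$-component of $g_t$ is $p_{t+1}\ge1$. With $s=t+N$, the error is at least one at distance $N$ from both boundaries. Thus \eqref{eq:SM} fails for constants independent of time and data, even if they may depend on $\theta$. The order $\log T$ of the additional context in Corollary~\ref{cor:all} is also necessary.

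\subsection{A flat branch}\label{ex:flat}

Take $\theta\in[0,1]$, the loss $l=x^{(3)}$, and
\[
f=\begin{pmatrix}\theta\\(x^{(2)}+1)/2\\\max\{\theta-x^{(1)}+x^{(2)}-u,0\}\end{pmatrix}.
\]
Let $u_t=1-3\cdot2^{-t-1}$ for even $t$ and $u_t=3$ for odd $t$. Assumptions~\ref{as:1} and~\ref{as:2} hold with $\rho=1/2$. For $t>r$, the switch along $x^r$ equals $2^{-t}(3/2-2^r)$ at even times and is negative at odd times. All but finitely many $\theta$ are thus regular. For $1\le r<t\le\min\{s,T-3\}$ and every $\theta$, we get $g_t=\omega_t-\omega_{t+1}=\pm1$ and $\hat g_t=0$. Hence Assumption~\ref{as:3} cannot be removed from Theorem~\ref{thm:main}. Theorem~\ref{thm:burn} still applies, because the discrepancies cancel in the total derivative of each loss.

\section{Conclusion}

The two-sided gradient turnpike requires neither Lipschitz derivatives nor contraction on a convex set. For ReLU networks it holds at the original rates, for arbitrary bounded data and almost every stable parameter, with a past constant whose tail is controlled independently of the horizon. For general cells with kinks, the bias of the burn-in gradient still decays exponentially in mean square. The exponents $\gamma$ and $\kappa$ produced by the proofs are small, and we do not know their best values. The estimates apply to any parameter distribution on $\Theta$ with bounded density. Whether unperturbed optimizer iterates avoid the exceptional sets remains open.

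\end{document}
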